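# Posterior sampling with fixed dopamine learning rates in Bernoulli bandits

Claude

*Autonomous unpublished manuscript*

An animal can explore efficiently by choosing each action with the posterior probability that it is the best. This strategy is Thompson sampling [1]. Its usual implementation counts outcomes and calls a sampler whose noise shrinks as the counts grow, and neither step has an obvious neural counterpart. Wang, Lynch and Halassa [2] proposed a corticostriatal mechanism. In it, a distributional reward prediction error (RPE) writes the posterior into synapses with diverse learning rates, and random sparsification of the cortex draws a sample. They proved an $O(\sqrt{AT\log AT})$ regret bound for $A$ arms and $T$ trials. They also conjectured that diversity builds the posterior and that ensemble size sets its resolution. Whether such a circuit can sample the actual posterior was left open.

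Here we answer this question for binary rewards and a uniform prior. Our circuits have learning rates that never change, noise that ignores the data, and a readout that is a plain sum. We first show that, in the limit of a large sparse ensemble, two opponent pools sample the log-odds of the posterior *exactly*, after every history. We then prove a converse. If the choices of circuits in this class converge to those of Thompson sampling, the circuits must represent log-odds and must be opponent, which the symmetric rule of [2] cannot be. If synapses are activated independently with a common probability and gain, sparsity is also forced, and the limiting law of learning rates and initial weights is unique. Finally, given the horizon $T$, $O(\log^5T)$ synapses per action attain the asymptotically optimal regret constant of Lai and Robbins [3].

**Additional Details** The closest earlier circuits give the sampler explicit access to uncertainty. McKee et al. [4] match the means and variances of a Dirichlet posterior by making release probabilities depend on accumulated counts. Aitchison et al. [5] let each synapse track its uncertainty and adapt its learning rate. Wang et al. [6] scale exploration by a decaying novelty signal. In machine learning, dropout has been proposed as approximate inference and criticized because a fixed dropout rate need not yield a posterior that concentrates [7]. Ensemble sampling [8] trains its members on differently perturbed data, whereas our synapses all see the same rewards. We know of no earlier circuit with fixed rates, fixed noise and a linear readout that is exact or attains the Lai–Robbins constant.

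Several ingredients are borrowed. The asymmetric RPE rule is that of Dabney et al. [9]. Opponent striatal pathways have been observed and given other normative roles [10]. Mixtures of exponential timescales are a familiar source of power laws [11]. The series for the log-odds of a Beta variable and the stable law used below are classical [12]. The contributions here are the identity that joins these ingredients (Lemma 1), the converse, and the finite-size bounds.

**Model** A *history* $h\in\{0,1\}^*$ lists the rewards that one action has produced. If it has $S$ ones and $F$ zeros, the posterior is $\theta_h\sim\mathrm{Beta}(S+1,F+1)$. We write $L_h=\operatorname{logit}\theta_h=\log\frac{\theta_h}{1-\theta_h}$.

Every action has its own copy of the same ensemble of $M$ synapses. Synapse $i$ has an initial weight $\bar v_i$ and two fixed learning rates $\alpha_i,\beta_i$, all in $[0,1]$. When its action earns reward $r$, it receives the RPE $\delta_i=r-v_i$ and updates by

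$$v_i\leftarrow v_i+\alpha_i\max(\delta_i,0)+\beta_i\min(\delta_i,0).$$

Let $v_i(h)$ be its weight after $h$. On each trial, each action produces the sample

$$Z(h)=m_0+\sum_{i=1}^M m_iv_i(h),\qquad m_1,\dots,m_M\ge0. \tag{1}$$

The random vector $m$ may have any fixed law, and it is drawn independently for each action and trial. The action with the largest sample is performed, with ties going to the smaller index. We call this a *circuit*. The normative model of [2] has $\alpha_i=\beta_i$ and puts $m_i=1/K$ on a uniformly random $K$-subset.

A *dropout circuit* is the special case

$$Z(h)=z_0+\kappa\sum_{i=1}^M B_i\,(v_i(h)-b_i), \tag{2}$$

with a gain $\kappa>0$, fixed baselines $b_i$, and independent $B_i\sim\mathrm{Bernoulli}(p)$.

Our constructions use two kinds of synapse, each described by a rate $x>0$ and an amplitude $z>0$.

- A *Go* synapse has $\alpha=0$, $\beta=1-e^{-x}$, $\bar v=z/\kappa$ and $b=0$. When active, it contributes $ze^{-xF}$.
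- A *NoGo* synapse has $\beta=0$, $\alpha=1-e^{-x}$, $\bar v=1-z/\kappa$ and $b=1$. When active, it contributes $-ze^{-xS}$.

Intuitively, a synapse falls silent after about $1/x$ outcomes of the kind it responds to. If the rates cover all scales, the mean output of a pool falls like the logarithm of the number of outcomes. The surviving synapses are weaker and more numerous, so the noise shrinks as well. The right initial weights turn this picture into an identity.

**Result** Let $Y>0$ be a random variable with

$$\mathbb E\,Y^s=s^s\qquad(s>0).$$

Such a variable exists: $s\log s$ differs from $\int_0^\infty(e^{-su}-1+su\mathbf 1_{u\le1})u^{-2}du$ by a multiple of $s$, so $-\log Y$ can be taken to be a totally skewed 1-stable variable. Define measures on pairs $(x,z)$ by

$$\int f\,d\Lambda_j=\int_0^\infty \mathbb E f\big(x,\;xe^{-jx}Y\big)\,\frac{dx}{x},\qquad \Lambda=\sum_{j\ge1}\Lambda_j .$$

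Since $\mathbb EY=1$, the total amplitude that $\Lambda$ gives to learning rates $\beta=1-e^{-x}$ in an interval $d\beta$ is exactly $d\beta/\beta$. Every octave of learning rates therefore carries the same weight.

When $M\to\infty$ and $p\to0$, the active synapses form a Poisson process. In the *limit circuit*, each action draws on each trial independent Poisson processes $\Pi_j^+,\Pi_j^-$ of intensity $\Lambda_j$ and outputs

$$Z(h)=\sum_{j\ge1}\Big(\sum_{(x,z)\in\Pi_j^+}ze^{-xF}-\sum_{(x,z)\in\Pi_j^-}ze^{-xS}\Big). \tag{3}$$

**Theorem 1.** *For every history $h$, the series (3) converges almost surely and has exactly the law of $L_h$. The limit circuit is therefore Thompson sampling, for any number of arms and at all times.*

The limit circuit thus inherits every guarantee of Bernoulli Thompson sampling [13] without knowing the horizon.

Next we ask what else could work. Call a sequence of circuits $Z_k$ *asymptotically Thompson* if, for all histories $h,h'$,

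$$\mathbb P\big(Z_k(h)>Z_k'(h')\big)\to\mathbb P(\theta_h>\theta'_{h'}),$$

where primes denote independent draws. This condition concerns only two-armed choice probabilities. It assumes nothing about how value is encoded.

**Theorem 2.** *Let $Z_k$ be asymptotically Thompson. After an increasing affine rescaling of each $Z_k$, which does not affect choices, the following hold.*

*(i) Log-odds. For every $h$, $Z_k(h)$ converges in law to $L_h$.*

*(ii) Opponency. In probability,*

$$\frac{\sum_i m_i\alpha_i\beta_i}{\min\big(\sum_i m_i\alpha_i^2,\ \sum_i m_i\beta_i^2\big)}\to0 .$$

*(iii) Sparsity and diversity. If the circuits are dropout circuits, then $p_k\to0$. Moreover, with $u_i=\kappa(\bar v_i-b_i)$, both measures*

$$p_k\sum_{i:\,u_i>0}\delta_{(-\log(1-\beta_i),\;u_i)}\qquad\text{and}\qquad p_k\sum_{i:\,u_i<0}\delta_{(-\log(1-\alpha_i),\;-u_i)}$$

*converge vaguely on $(0,\infty)^2$ to $\Lambda$.*

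The ratio in (ii) equals 1 when $\alpha_i=\beta_i$. Hence there are absolute constants $\varepsilon_*>0$ and $T_*$ such that every symmetric circuit, of any size, misses Thompson's choice probability by at least $\varepsilon_*$ on some pair of histories of length at most $T_*$. Otherwise we could extract an asymptotically Thompson sequence of symmetric circuits. This is a statement about representing the posterior, and it does not say that symmetric circuits have large regret.

We now return to finite ensembles. Let $d_K$ be the Kolmogorov distance and $\mathrm{kl}$ the Bernoulli relative entropy.

**Theorem 3.** *There are two families of dropout circuits, made of Go and NoGo synapses and depending only on the horizon $T$, with the following properties.*

*(a) The first has $M=O(T\log^4T)$ and satisfies $\max_{|h|\le T}d_K(Z(h),L_h)\to0$ as $T\to\infty$.*

*(b) The second has $M=O(\log^5T)$. On every Bernoulli bandit with means in $(0,1)$ and a unique best mean $\mu_1$, its expected regret satisfies*

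$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{a\ne1}\frac{\mu_1-\mu_a}{\mathrm{kl}(\mu_a,\mu_1)} .$$

The family in (a) is asymptotically Thompson, so Theorem 2 is not vacuous. The constant in (b) is the Lai–Robbins lower bound. Our last theorem gives a precise form to both conjectures of [2].

**Theorem 4.** *There are absolute constants $\varepsilon_0,c_0>0$ and $T_0$ with the following property. Suppose $T\ge T_0$ and a circuit has $d_K(Z(h),L_h)\le\varepsilon_0$ for all $|h|\le T$. Then its $\alpha_i$ take at least $c_0\log T$ distinct values, and so do its $\beta_i$. If it is a dropout circuit, then $pM\ge c_0T$.*

Representing the posterior through $T$ trials thus takes a dropout ensemble of size $T$, up to logarithms. Attaining the optimal regret constant takes only a polylogarithmic one.

The proof of Theorem 1 compares two Mellin transforms. Theorem 2 rests on the fact that a posterior ignores the order of outcomes, while a synapse remembers the order by exactly $\alpha\beta$. For Theorem 3 we discretize $\Lambda$ and control the cumulant generating function of the sample.

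**Proof of Theorem 1**

**Lemma 1.** *For $j\ge1$ and $n\ge0$, the image of $\Lambda_j$ under $(x,z)\mapsto ze^{-nx}$ is the measure $u^{-1}e^{-(n+j)u}du$.*

*Proof.* For every $s>0$,

$$\int (ze^{-nx})^s\,d\Lambda_j=s^s\int_0^\infty x^{s-1}e^{-(n+j)sx}dx=\frac{\Gamma(s)}{(n+j)^s}=\int_0^\infty u^{s}\,\frac{e^{-(n+j)u}}{u}\,du .$$

A measure on $(0,\infty)$ is determined by a Mellin transform that is finite on an interval. ∎

Campbell's formula and Frullani's integral now give, for $\operatorname{Re}\lambda<n+j$,

$$\log\mathbb E\exp\Big(\lambda\sum_{\Pi_j^\pm}ze^{-nx}\Big)=\int_0^\infty(e^{\lambda u}-1)\frac{e^{-(n+j)u}}{u}\,du=-\log\Big(1-\frac{\lambda}{n+j}\Big).$$

So the $j$th term of (3) is a difference of independent exponential variables with rates $F+j$ and $S+j$. These terms are independent, and their means and variances are $O(j^{-2})$, so the series converges almost surely. For imaginary $\lambda$, Euler's product gives

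$$\mathbb Ee^{\lambda Z(h)}=\prod_{j\ge1}\Big[\Big(1-\frac{\lambda}{F+j}\Big)\Big(1+\frac{\lambda}{S+j}\Big)\Big]^{-1}=\frac{\Gamma(S+1+\lambda)\,\Gamma(F+1-\lambda)}{\Gamma(S+1)\,\Gamma(F+1)}. \tag{4}$$

The last expression is $\mathbb E[\theta_h^\lambda(1-\theta_h)^{-\lambda}]=\mathbb Ee^{\lambda L_h}$. ∎

We record two consequences. The image of $\Lambda$ under $(x,z)\mapsto ze^{-nx}$ is

$$\nu_n(du)=\frac{e^{-nu}}{u(e^u-1)}\,du\le e^{-(n+1)u}\Big(\frac1u+\frac1{u^2}\Big)du,\qquad\text{so}\qquad \nu_n(t,\infty)\le\frac{2e^{-(n+1)t}}{t}. \tag{5}$$

Also, $L_h$ is infinitely divisible. Its Lévy measure is $\nu_F$ on the positive axis and the reflection of $\nu_S$ on the negative axis.

**Proof of Theorem 2** Exchanging $r$ with $1-r$, $v$ with $1-v$, $\alpha$ with $\beta$, and $Z$ with $-Z$ preserves the class of circuits. We refer to this as symmetry.

*Step 1: a value scale.* For rational $t$, let $h_{t,n}$ have $\lceil ne^t\rceil$ ones and $n$ zeros. Then $L_{h_{t,n}}\to t$ in probability as $n\to\infty$. By a diagonal argument, there are $n_k\to\infty$ such that independent draws $X_k(t)$ of $Z_k(h_{t,n_k})$ satisfy

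$$\mathbb P(Z_k(h)<X_k(t))\to\mathbb P(L_h<t),\qquad \mathbb P(X_k(t)<X_k(t'))\to1$$

for all $h$ and all rational $t<t'$.

Let $\phi_k(t)$ be a median of $X_k(t)$. By independence, both $\mathbb P(X_k(t')\le\phi_k(t))$ and $\mathbb P(X_k(t)\ge\phi_k(t'))$ are at most $2\mathbb P(X_k(t')\le X_k(t))$, which tends to 0. So $\phi_k(t)$ lies, with probability tending to 1, between $X_k(t'')$ and $X_k(t')$ whenever $t''<t<t'$. Since $L_h$ has a density,

$$\mathbb P\big(Z_k(h)\le\phi_k(t)\big)\to\mathbb P(L_h\le t)\qquad\text{for all $h$ and rational $t$}. \tag{6}$$

In particular, $\phi_k(t)<\phi_k(t')$ for large $k$. Rescale so that $\phi_k(0)=0$ and $\phi_k(1)=1$.

For rational $t$ and $\varepsilon$, call $h$ *$(t,\varepsilon)$-sharp* if $\mathbb P(|L_h-t|\ge\varepsilon)<\varepsilon$. Every sufficiently long history with $\log(S/F)$ sufficiently close to $t$ is sharp. By (6), a sharp history has $Z_k(h)\in(\phi_k(t-\varepsilon),\phi_k(t+\varepsilon)]$ with probability above $1-\varepsilon$ for large $k$.

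*Step 2: order effects vanish.* The update rule gives $v_i(h01)-v_i(h10)=\alpha_i\beta_i$. Hence, for every $h$ and the same draw of $m$,

$$Z_k(h01)-Z_k(h10)=D_k:=\sum_i m_i\alpha_i\beta_i .$$

Fix an integer $J$. For each $l\le J$, choose $h_l$ so that both $h_l01$ and $h_l10$ are $(\frac{2l-1}{2J},\frac1{2J})$-sharp. For each $k$, some $l$ has $\phi_k(\frac lJ)-\phi_k(\frac{l-1}J)\le\frac1J$. Thus $\limsup_k\mathbb P(D_k>1/J)\le1/J$ for every $J$, and $D_k\to0$ in probability.

*Step 3: the scale is linear.* We have

$$v_i(1^S0^F)=(1-\beta_i)^F\big[1-(1-\bar v_i)(1-\alpha_i)^S\big]. \tag{7}$$

Writing $Z_k(S,F)=Z_k(1^S0^F)$, it follows that

$$\big|Z_k(S',F')-Z_k(S,F')-Z_k(S',F)+Z_k(S,F)\big|\le|S-S'|\,|F-F'|\,D_k .$$

Fix rationals $x,y$, $a>0$ and $0<\varepsilon<1/8$. Choose $S,S',F,F'$ so that the histories $(S,F)$, $(S',F)$, $(S,F')$, $(S',F')$ are $\varepsilon$-sharp at $x$, $x+a$, $y$, $y+a$ respectively. All four samples fall in their intervals with probability above $1/2$, so

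$$\phi_k(y+a-\varepsilon)-\phi_k(y+\varepsilon)\le\phi_k(x+a+\varepsilon)-\phi_k(x-\varepsilon)+o(1).$$

Write $\phi_k(I)$ for the increment over a rational interval $I$. Since $\varepsilon$ is arbitrary, $|I|<|I'|$ implies $\phi_k(I)\le\phi_k(I')+o(1)$.

Split $[0,1]$ into $J$ equal parts. One part has increment at most $1/J$, and one has increment at least $1/J$. Splitting $I$ into $\lfloor J|I|\rfloor+1$ equal parts gives $\limsup\phi_k(I)\le|I|+1/J$. Splitting it into $\lceil J|I|\rceil-1$ equal parts gives $\liminf\phi_k(I)\ge|I|-1/J$. Hence $\phi_k(t)\to t$, and (6) proves (i).

*Step 4: opponency.* By (7),

$$2Z_k(2n,n)-Z_k(n,n)-Z_k(3n,n)\le n^2\sum_i m_i\alpha_i^2 .$$

By (i), if we fix a large $n$ and then take $k$ large, the left side is close to $\log(4/3)$ with probability as close to 1 as we wish. So $\sum_i m_i\alpha_i^2$ is bounded away from zero in probability. By symmetry, so is $\sum_i m_i\beta_i^2$. With Step 2, this proves (ii).

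*Step 5: sparsity.* Put $u_i(h)=\kappa(v_i(h)-b_i)$, so that $u_i=u_i(\emptyset)$. We use the classical theorem on null arrays [14]. If sums of independent, uniformly negligible variables converge in law after centering, then the sums of their laws converge to the Lévy measure of the limit. This convergence is weak on $\{|u|>\varepsilon\}$ for every $\varepsilon>0$ when the Lévy measure has no atoms.

Suppose $p_k\to p\in(0,1)$ along a subsequence. The variable $Z_k(\emptyset)-Z'_k(\emptyset)=\sum_i(B_i-B_i')u_i$ is tight, and its fourth moment is at most a constant times its squared variance. The Paley–Zygmund inequality shows that $\sum_iu_i^2$ is bounded. Hoeffding's inequality then makes the limit sub-Gaussian. But a difference of independent logistic variables has exponential tails, a contradiction.

Suppose $p_k\to1$ along a subsequence. Apply the null array theorem to the variables $-(1-B_i)u_i(h)$. It gives

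$$(1-p_k)\,\#\{i:u_i(h)<-1\}\to\nu_F(1,\infty).$$

Appending a zero to $h$ lowers every $u_i(h)$, so it cannot decrease the left side. It strictly decreases the right side, a contradiction. Hence $p_k\to0$.

*Step 6: uniqueness.* The null array theorem now shows that $p_k\sum_i\delta_{u_i(h)}$ converges to the Lévy measure of $L_h$. With $q_i=1-\beta_i$ and $d_i=\kappa b_i\beta_i$, we have

$$u_i(0^{F+1})=q_iu_i(0^F)-d_i .$$

Consider the measures $p_k\sum_{i:u_i>0}\delta_{(q_i,u_i,d_i)}$. They are bounded and tight on each set $\{z>\varepsilon\}$, where $z$ is the second coordinate, because $d_i=q_iu_i(\emptyset)-u_i(0)$. Let $\xi$ be a subsequential limit. Define $g_0=z$ and $g_{F+1}=qg_F-d$.

The sequence $g_F$ is $\xi$-almost everywhere nonincreasing, and the image of $\xi$ under $g_F$ agrees with $\nu_F$ on $(0,\infty)$. Next, the set $\{i:u_i<-\varepsilon\}$ is contained in $\{i:u_i(0^F)<-\varepsilon\}$. Multiplied by $p_k$, the sizes of both sets tend to $\nu_0(\varepsilon,\infty)$. Therefore $g_F\ge0$ almost everywhere. Since $\nu_F(\varepsilon,\infty)\to0$ as $F\to\infty$, we get $g_F\downarrow0$. This forces $d=0$ and $g_F=zq^F$. Thus

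$$\int z^sq^{sF}\,d\xi=\int u^s\,\nu_F(du)<\infty\qquad(s>1,\ F=0,1,2,\dots).$$

By (5), $\Lambda$ satisfies the same equations in the coordinate $q=e^{-x}$.

For fixed $s$, these integrals are the moments of $q^s\in[0,1]$ under the finite measure $z^s\xi$. They determine $\int_{q\in E}z^s\,d\xi$ for every Borel set $E$. For fixed $E$, varying $s$ then determines the law of $z$ on $\{q\in E\}$. So the $(q,z)$-marginal of every subsequential limit is $\Lambda$. Symmetry handles the synapses with $u_i<0$. ∎

*Remark.* The symmetric rule $v\leftarrow v+\eta(r-v)$, with $\eta\in[0,1]$, also fails when its initial weights are arbitrary real numbers. Step 1 does not use their range. Here $Z(h1)-Z(h0)=\sum_im_i\eta_i$ for every $h$, so the argument of Step 2 sends this sum to zero. The samples of two histories of length $n$ differ by at most $n\sum_im_i\eta_i$. For histories that are sharp at $-1$ and at $2$, this contradicts (6).

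**Proof of Theorem 3**

*The construction.* Let $T$ be large, $N=T^2$ and $\Lambda^N=\sum_{j\le N}\Lambda_j$. Fix $\zeta,\epsilon\in(0,1]$ and $p\in(0,1/4]$. Define *levels* $z_l=\zeta(1+\epsilon)^l$ for $l\ge0$. Let $\rho(z)$ be the largest level not exceeding $z$, with $\rho(z)=\zeta$ for $z<\zeta$.

Let $\tilde\Lambda$ be the image of the measure $(z/\rho(z))\,\Lambda^N$ under $(x,z)\mapsto(x,\rho(z))$. This rounding preserves the integral of $ze^{-nx}$ for every $n$. By Lemma 1,

$$\int ze^{-nx}d\Lambda^N=\sum_{j\le N}\frac1{n+j}\le1+\log N, \tag{8}$$

so $\tilde\Lambda$ has mass at most $(1+\log N)/\zeta$.

On each level, $\tilde\Lambda$ is a finite measure in $x$ without atoms. Place a synapse wherever its cumulative mass first reaches one of $p,2p,\dots$, using only the multiples strictly below the mass of that level. Use one copy of these synapses as the Go pool and another as the NoGo pool, with $z_0=0$ in (2). Then

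$$M=O\Big(\frac{\log T}{\zeta p}\Big).$$

Let $\tilde\nu_n$ be the image of $\tilde\Lambda$ under $(x,z)\mapsto ze^{-nx}$. Let $\hat\nu_n=p\sum_i\delta_{z_ie^{-nx_i}}$, where the sum runs over the synapses $(x_i,z_i)$ of one pool. Points with $z\ge\zeta$ are rounded down and reweighted by at most 2, so (5) gives

$$\tilde\nu_n(t,\infty)\le 4e^{-(n+1)t}/t\qquad(t\ge\zeta). \tag{9}$$

Set $\kappa=\log(4/p)$. By (9), the levels above $\kappa$ have total mass at most $p$ and receive no synapse. All initial weights therefore lie in $[0,1]$. On each level, the tail of $\hat\nu_n$ is below that of $\tilde\nu_n$ by at most $p$. Hence, for all $n$ and $t>0$,

$$0\le\tilde\nu_n(t,\infty)-\hat\nu_n(t,\infty)\le w,\qquad w:=p\big(1+\#\{l:z_l\le\kappa\}\big)=O\Big(\frac p\epsilon\log\frac\kappa\zeta\Big). \tag{10}$$

Let $\Phi_n(\lambda)=\sum_i\log\big(1+p(\exp(\lambda z_ie^{-nx_i})-1)\big)$ be the cumulant generating function of one pool. Its ideal counterpart is $\Phi^N_n(\lambda)=-\sum_{j\le N}\log(1-\frac\lambda{n+j})$.

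**Lemma 2.** *Let $0<c\le1$ and $|\lambda|\zeta\le1$. Suppose that $\lambda$ is real with $\lambda\le(1-c)(n+1)$, or that $\lambda$ is imaginary and $c=1$. Then, with $C_c$ depending only on $c$,*

$$|\Phi_n(\lambda)-\Phi^N_n(\lambda)|\le C_c|\lambda|\Big[|\lambda|\zeta\log T+w\zeta+\frac{\epsilon|\lambda|}{n+1}+\Big(\frac w{n+1}\Big)^{c/2}+\Big(\frac{p|\lambda|}{n+1}\Big)^{c}\Big].$$

*Proof.* Put $f(u)=e^{\lambda u}-1$ and $\lambda_+=\max(\operatorname{Re}\lambda,0)$. We pass from $\Phi^N_n$ to $\Phi_n$ in three steps.

First we round. Let $g(u)=f(u)/u$, $u=ze^{-nx}$ and $u'=\rho(z)e^{-nx}$. Then

$$\int f\,d\tilde\nu_n-\Phi_n^N(\lambda)=\int u\,[g(u')-g(u)]\,d\Lambda^N,\qquad |g'(u)|\le|\lambda|^2e^{\lambda_+u}.$$

Where $z<\zeta$ we have $u,u'\le\zeta$, so by (8) the contribution is $O(|\lambda|^2\zeta\log T)$. Elsewhere $0\le u-u'\le\epsilon u$, so by (5) the contribution is at most

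$$\epsilon|\lambda|^2\int_0^\infty(1+u)e^{-c(n+1)u}du\le \frac{C_c\,\epsilon|\lambda|^2}{n+1}.$$

Second we replace $\tilde\nu_n$ by $\hat\nu_n$. The error is $\lambda\int_0^\infty e^{\lambda t}\Delta(t)\,dt$, where $\Delta(t)$ is the difference in (10). The range $t<\zeta$ contributes at most $e|\lambda|w\zeta$. For $t\ge\zeta$, (9) and (10) give $\Delta(t)\le w^{c/2}(4e^{-(n+1)t}/t)^{1-c/2}$. This range contributes at most

$$4|\lambda|w^{c/2}\int_0^\infty t^{c/2-1}e^{-c(n+1)t/2}dt\le C_c|\lambda|\Big(\frac w{n+1}\Big)^{c/2}.$$

Third we replace $pf$ by $\log(1+pf)$. For every $\gamma\in(0,1]$, the error per synapse is at most $C|pf|^{1+\gamma}$, and $|f(u)|\le|\lambda|ue^{\lambda_+u}$. This last bound increases with $u$, so on each level we may bound its integrals against $\hat\nu_n$ by those against $\tilde\nu_n$. On level 0, take $\gamma=1$ and use (8) to get $O(|\lambda|^2\zeta\log T)$. On the other levels, take $\gamma=c$ and use (5) to get

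$$Cp^c|\lambda|^{1+c}\int_0^\infty(u^c+u^{c-1})e^{-c^2(n+1)u}du\le C_c|\lambda|\Big(\frac{p|\lambda|}{n+1}\Big)^c .\qquad ∎$$

The cumulant generating function of $Z(h)$ is $\hat\Psi(\lambda)=\Phi_F(\lambda)+\Phi_S(-\lambda)$. That of $L_h$, which we call $\Psi$, is the logarithm of (4). The bracket in (4) equals $1+\frac{\lambda(F-S)-\lambda^2}{(F+j)(S+j)}$. Summing over $j>N$, we get for $|h|\le T$ and $|\lambda|\le T$

$$|\Psi(\lambda)-\Phi^N_F(\lambda)-\Phi^N_S(-\lambda)|\le4|\lambda|/T. \tag{11}$$

Below, $\omega=\log\log T$.

*Part (a).* Take

$$\zeta=\frac1{\omega T\log T},\qquad \epsilon=\frac1\omega,\qquad p=\frac1{\omega^2\log T}.$$

Then $w=O(1/\omega)$ and $M=O(\omega^3T\log^3T)$.

Put $\sigma^2=\frac1{S+1}+\frac1{F+1}$ and $\lambda=it/\sigma$. Then $|\lambda|^2\le t^2(n+1)$ for both $n=S$ and $n=F$. For $t$ in any bounded interval, Lemma 2 and (11) give $|\hat\Psi(\lambda)-\Psi(\lambda)|=o(1)(|t|+t^2)$, uniformly in $|h|\le T$.

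The variable $L_h/\sigma$ is log-concave with variance at least 1, so its density is at most 1. Esseen's smoothing inequality [15] gives, for every fixed $R$,

$$d_K(Z(h),L_h)\le\frac1\pi\int_{-R}^R\frac{|e^{\hat\Psi(it/\sigma)}-e^{\Psi(it/\sigma)}|}{|t|}\,dt+\frac{24}{\pi R}=o(1)+\frac{24}{\pi R}.$$

Letting $R\to\infty$ proves (a).

*Part (b).* Take

$$\zeta=\frac1{\omega\log^2T},\qquad \epsilon=\frac1{\omega\log T},\qquad p=\frac1{\omega^3\log T}.$$

Then $w=O(1/\omega)$ and $M=O(\omega^4\log^4T)$.

We use Theorem 1 of Kveton et al. [16]. It applies to any algorithm that draws each arm's score independently, from a law determined by that arm's history, and plays the largest. For a suboptimal arm $a$, choose any threshold $\tau$ and put $G(h)=\mathbb P(Z(h)\ge\tau)$. Let $h_{a,n}$ be the first $n$ rewards of arm $a$. Then $R_T\le\sum_{a\ne1}(\mu_1-\mu_a)(U_a+V_a)$, where

$$U_a=\sum_{n<T}\mathbb E\min\Big(\frac1{G(h_{1,n})}-1,\;T\Big),\qquad V_a=1+\sum_{n<T}\mathbb P\Big(G(h_{a,n})>\frac1T\Big).$$

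Fix $a$ and take $\tau=\operatorname{logit}y$ with $\mu_a<y<\mu_1$. We exclude the countably many $y$ for which $\tau$ is an atom of a sample in one of the circuits.

Let $n_0=\lceil C\log T\rceil$ for a large constant $C$. For a history of length $n\le T$, put $q=S/n$ and $\bar n=\min(n,n_0)$. From now on $o(1)$ tends to zero as both $n$ and $T$ grow, uniformly in the history.

*Tail bounds.* Fix $y'\in(0,1)$ and let $\lambda=\bar n(y'-q)$. With $c=\min(y',1-y')$, we have $\lambda\le(1-c)F$ and $-\lambda\le(1-c)S$. Lemma 2 and (11) therefore give $\hat\Psi(\lambda)=\Psi(\lambda)+o(1)\,\bar n$.

Let $\mathcal H$ be the binary entropy. Stirling's formula in (4) gives

$$\Psi(n(y'-q))=n[\mathcal H(q)-\mathcal H(y')]+O(\log(n+1)).$$

Since $\Psi$ is convex and $\Psi(0)=0$, we obtain

$$\hat\Psi\big(\bar n(y'-q)\big)\le\bar n\,[\mathcal H(q)-\mathcal H(y')+o(1)],\qquad\text{with equality if } n\le n_0. \tag{12}$$

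Now $(y'-q)\operatorname{logit}y'+\mathcal H(y')-\mathcal H(q)=\mathrm{kl}(q,y')$. Chernoff's bound with $y'=y$ gives

$$G(h)\le e^{-\bar n[\mathrm{kl}(q,y)-o(1)]}\ \ \text{if }q\le y,\qquad 1-G(h)\le e^{-\bar n[\mathrm{kl}(q,y)-o(1)]}\ \ \text{if }q\ge y. \tag{13}$$

We also need a lower bound on $G$. Choose $y<y_1<y_2<\mu_1$ with

$$\operatorname{logit}y_2-\operatorname{logit}y_1\le\tfrac12\mathrm{kl}(y_1,\mu_1).$$

Let $n\le n_0$ and $q\le y_1$, and tilt the law of $Z(h)$ by $e^{\lambda_1Z}$, where $\lambda_1=n(y_1-q)\ge0$. By (12), the tilted cumulant generating function at $n(y'-y_1)$ equals $n[\mathcal H(y_1)-\mathcal H(y')+o(1)]$ for $y'\in\{y,y_2\}$. By Chernoff's bound, the tilted law gives probability at least $1/2$ to $(\tau,\operatorname{logit}y_2)$ once $n$ and $T$ are large. Undoing the tilt,

$$G(h)\ge\tfrac12e^{\hat\Psi(\lambda_1)-\lambda_1\operatorname{logit}y_2}\ge e^{-n[\mathrm{kl}(q,y_1)+\frac12\mathrm{kl}(y_1,\mu_1)+o(1)]}. \tag{14}$$

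*The term $U_a$.* The best arm has empirical mean $q$ after $n$ pulls with probability at most $e^{-n\,\mathrm{kl}(q,\mu_1)}$. For $q\le y_1$,

$$\mathrm{kl}(q,\mu_1)\ge\mathrm{kl}(q,y_1)+\mathrm{kl}(y_1,\mu_1).$$

Use (14) for $q\le y_1$ and (13) for $q>y_1$. This gives a constant $c_1>0$ independent of $C$, and an $n_1$ independent of $T$, such that the following hold for large $T$.

- For $n_1\le n\le n_0$, the $n$th term of $U_a$ is at most $(n+3)e^{-c_1n}$.
- For $n>n_0$, it is at most $Te^{-n_0\mathrm{kl}(y_1,\mu_1)}+2e^{-c_1n_0}$, which is below $1/T$ if $C$ is large.
- For $n<n_1$, we have $G(h)\ge G(0^{n_1})$, because $Z$ increases with $S$ and decreases with $F$. By (14), this is bounded below independently of $T$.

Hence $U_a=O(1)$.

*The term $V_a$.* Fix $\gamma>0$ with $\mu_a+\gamma<y$, and let

$$n_2=\frac{(1+\gamma)\log T}{\mathrm{kl}(\mu_a+\gamma,y)}.$$

Take $C$ large enough that $n_2\le n_0$. If $n\ge n_2$ and $q\le\mu_a+\gamma$, then (13) gives $G(h)\le1/T$ for large $T$. By Hoeffding's inequality, $V_a\le n_2+2+\sum_ne^{-2n\gamma^2}$. Dividing by $\log T$, and letting $T\to\infty$, then $\gamma\to0$ and $y\to\mu_1$, proves (b). ∎

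**Proof of Theorem 4** Let $S=\lfloor T/2\rfloor$, $x_i=-\log(1-\beta_i)\in[0,\infty]$ and $f(y)=e^{-y}(1-e^{-y})$. For $1\le n\le T/4$, put

$$Q(n)=Z(1^S0^n)-Z(1^S0^{2n})=\sum_im_i\,v_i(1^S)\,f(nx_i).$$

If $\varepsilon_0$ is small and $n$ exceeds an absolute constant $n_*$, both samples are close to their empirical log-odds with high probability. Then $Q(n)\in[0.6,0.8]$ with probability at least $0.9$, since $\log2$ lies inside this interval.

The behavior of $f$ at $0$ and $\infty$ gives a constant $C$ such that

$$f(2y)\le\tfrac14\big(f(y)+f(16y)\big)\qquad\text{for }y\notin[1/C,C].$$

Suppose $n_*\le n\le T/64$ and no $x_i$ lies in $[1/(Cn),C/n]$. Then $Q(2n)\le\frac14(Q(n)+Q(16n))$ always. With probability at least $0.7$ this gives $0.6\le0.4$, which is impossible. Every such window therefore contains a rate, and $\Omega(\log T)$ of the windows are disjoint. Symmetry gives the same conclusion for the $\alpha_i$.

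Now consider a dropout circuit. If $\varepsilon_0$ is small enough and $T_0$ large enough, then $p\le1/2$. Otherwise we could extract a sequence contradicting Theorem 2(iii). Let $n=\lfloor T/3\rfloor$. By (7),

$$W=Z(1^{2n}0^n)-Z(1^n0^n)=\sum_iB_iw_i\qquad\text{with } w_i\ge0 .$$

Both posteriors have variance $O(1/T)$. So $|W-\log2|\le\delta$ with probability at least $0.99$, where $\delta=C'/\sqrt T$ for an absolute constant $C'$.

Let $W'$ be an independent copy, and let $J$ be the set on which the two masks differ. Given $J$, the difference $W-W'$ is a sum of the $w_i$, $i\in J$, with independent uniform signs. By the Paley–Zygmund inequality, $|W-W'|\ge\frac12\|w_J\|_2$ with conditional probability at least $3/16$. Since $\mathbb P(|W-W'|>2\delta)\le0.02$, we get $\mathbb P(\|w_J\|_2>4\delta)<0.11$.

Each index belongs to $J$ independently with probability $2p(1-p)\ge p$. The same bound therefore holds for the active set $I=\{i:B_i=1\}$. With probability at least $0.88$, the Cauchy–Schwarz inequality gives

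$$\tfrac12\le W\le\sqrt{|I|}\;\|w_I\|_2\le4\delta\sqrt{|I|}.$$

Hence $pM=\mathbb E|I|\ge0.88/(64\delta^2)=\Omega(T)$. ∎

---

[1] Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples" (1933).

[2] Wang, Lynch and Halassa, "The contribution of distributional activities of dopamine in the exploration" (2023). See also their "The neural basis for uncertainty processing in hierarchical decision making" (2025).

[3] Lai and Robbins, "Asymptotically efficient adaptive allocation rules" (1985).

[4] McKee et al., "Adaptive synaptic failure enables sampling from posterior predictive distributions in the brain" (2022).

[5] Aitchison et al., "Synaptic plasticity as Bayesian inference" (2021).

[6] Wang, Lak, Manohar and Bogacz, "Dopamine encoding of novelty facilitates efficient uncertainty-driven exploration" (2024).

[7] Gal and Ghahramani, "Dropout as a Bayesian approximation" (2016); Osband et al., "Randomized prior functions for deep reinforcement learning" (2018).

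[8] Lu and Van Roy, "Ensemble sampling" (2017); Janz et al., "Ensemble sampling for linear bandits: small ensembles suffice" (2024).

[9] Dabney et al., "A distributional code for value in dopamine-based reinforcement learning" (2020).

[10] Mikhael and Bogacz, "Learning reward uncertainty in the basal ganglia" (2016); Jaskir and Frank, "On the normative advantages of dopamine and striatal opponency for learning and choice" (2023); Lowet et al., "An opponent striatal circuit for distributional reinforcement learning" (2025).

[11] Fusi et al., "Cascade models of synaptically stored memories" (2005); Benna and Fusi, "Computational principles of synaptic memory consolidation" (2016).

[12] Barndorff-Nielsen et al., "Normal variance-mean mixtures and z distributions" (1982); Zolotarev, *One-dimensional Stable Distributions* (1986).

[13] Kaufmann et al., "Thompson sampling: an asymptotically optimal finite-time analysis" (2012); Agrawal and Goyal, "Near-optimal regret bounds for Thompson sampling" (2017).

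[14] Gnedenko and Kolmogorov, *Limit Distributions for Sums of Independent Random Variables* (1954), §25.

[15] Feller, *An Introduction to Probability Theory and Its Applications*, vol. II (1971), §XVI.3.

[16] Kveton et al., "Garbage in, reward out: bootstrapping exploration in multi-armed bandits" (2019).
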